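# Quartic Hardness of Derivative Gaussian Processes via Square-Root Compression of Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Gaussian process (GP) on $m$ function values requires an $O(m^3)$ solve. When $d$-dimensional gradients are also observed, exact gradient reduction removes $d$ from the solve but leaves $m^2$ unknowns, at cost $O(dm^2+m^6)$. We prove that this reduced system can encode any sparse linear system with $m^{2-o(1)}$ nonzeros. Hence an $O(m^{4-\varepsilon})$ method for a single derivative GP conditional would solve all sparse linear systems in subquadratic time, even if the method may lose a polynomial factor in mean squared error. The result covers the isotropic squared exponential kernel and the Matérn-5/2 kernel with automatic relevance determination (ARD). Unconditionally, we show that the conditional has exactly the same complexity exponent as the matrix equation $A_1XB_1+A_2XB_2+A_3XB_3=C$. If sparse systems require quadratic time, this exponent lies between $4$ and $4.372$. We also extend gradient reduction to arbitrary gradient-noise covariances, with logarithmic dependence on the accuracy, and show that nondegenerate conditioning sets need only $\tilde O(dm^2)$ operations.

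## 1 Introduction

Simulators with adjoint solvers or automatic differentiation return a gradient at little extra cost. A GP surrogate can condition on these gradients, but $m$ inputs in $d$ dimensions then produce $m(d+1)$ correlated observations. A central aim of work on derivative GPs is to use this information at roughly the price of a value-only GP.

Stationarity brings that aim closer. De Roos et al. [1] obtain exact inference in $O(dm^2+m^6)$ operations. Seung and Katzfuss [2] show that a target value depends on $m$ gradients only through $m^2$ directional derivatives, and use these conditionals as Vecchia factors in their method TERA. They identify the $m^6$ term as a limitation. Their follow-up [3] reaches $O(m^3)$ by keeping two directions per gradient, which is approximate in general.

There is good reason to hope for an exact cubic method. The reduced covariance has $m^4$ entries, but it is generated by one $m\times m$ Gram matrix. It consists of a Kronecker product and a highly patterned correction. Ordinary Sylvester equations also have $m^2$ unknowns and Kronecker structure, and they are solved in $O(m^3)$ operations.

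We show that this structure is nevertheless as general as sparsity itself. Any sparse system with $N$ nonzeros can be written into the coordinates of about $\sqrt N$ inputs, so that the weights for predicting one function value contain its solution. Conjugate gradients solves sparse systems in $O(N^2)$ arithmetic operations [4], and to our knowledge this exponent has never been improved for general polynomially conditioned systems. A cubic derivative GP method would lower it to $3/2$.

Our contributions are as follows.

- We compress any sparse system with $N$ nonzeros into a three-term matrix equation of order $N^{1/2+o(1)}$. This gives a conditional quartic lower bound for such equations, for which a general cubic algorithm has long been missing.
- We prove that three-term matrix equations and derivative GP conditionals have the same complexity exponent. Approximating the conditional within a polynomial factor in mean squared error has that exponent too.
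- We show that $\tilde O(m)$ directions per gradient suffice under any common gradient-noise covariance, a setting left open in [2]. We also give a geometric condition under which the barrier disappears.

## 2 Related Work

**Scalable derivative GP inference.** The $m^6$ bound is due to [1] and reappears in target-specific form in [2]. Multiplication by the derivative covariance takes $O(dm^2)$ operations [1, 5], which supports iterative solvers. The two-direction method [3] comes with error bounds and with conditions under which it is accurate or exact. These works analyze particular algorithms. Our lower bound applies to every algorithm that returns prediction weights.

**Linear matrix equations.** Equations with two terms $AXB$ are solvable in cubic time [6]. With three or more terms, the available methods use vectorization, iteration, or additional structure [7]. Block encodings of many matrix relations by a few are classical in the theory of wild classification problems [8], and we use encodings of that kind. We are not aware of an earlier reduction from general sparse systems to matrix equations of square-root order.

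**Hardness of structured linear systems.** Kyng and Zhang [9] showed that several structured families are as hard as general linear systems. Hardness of sparse systems is used as a hypothesis in [10]; see [11] for fast algorithms in the bit model. Our reduction must also shrink the instance quadratically. For this we use Strassen's observation that one matrix product contains nearly $n^2$ independent scalar products [12], Behrend's digit construction [13], and Beneš routing [14].

**Flat limits and low-rank solutions.** Kernel interpolation at clustered inputs is known to behave like polynomial interpolation [15]. We prove the quantitative form that we need. Our treatment of general noise adapts a standard argument for low-rank solutions of Sylvester equations [16].

## 3 Preliminaries

### 3.1 Derivative GP Observation Model

Let $f$ be a centered GP on $\mathbb R^d$ with covariance
$$
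k(x,x')=\kappa\big((x-x')^\top\Lambda(x-x')\big),\qquad \kappa(s)=\int e^{-ts/2}\,\varpi(dt),
$$
where $\Lambda\succ0$ is diagonal and $\varpi$ is a fixed probability measure on $(0,\infty)$. Put $c_j=\int t^j\varpi(dt)$. We use the smoothness condition
$$
(\mathrm S_j):\qquad c_{j+\alpha}<\infty\ \text{ for some }\alpha\in(0,1].
$$
Squared exponential and rational quadratic kernels satisfy every $(\mathrm S_j)$. The Matérn kernel satisfies $(\mathrm S_j)$ when $\nu>j$. We assume $(\mathrm S_2)$ throughout.

At inputs $x_1,\dots,x_m$ we observe values and gradients, with independent Gaussian errors of covariance $\sigma_y^2$ and $\sigma_g^2I$. We work in the scaled coordinates $\Lambda^{1/2}x$. There the kernel is isotropic and the gradient noise has covariance $\Sigma=\sigma_g^2\Lambda^{-1}$.

### 3.2 Conditional Factors and Their Accuracy

Stack the observations in $z$ and let $K=\operatorname{Cov}(z)$. A weight vector $w$ consists of value weights $w^y_a\in\mathbb R$ and gradient weights $w_a\in\mathbb R^d$. For a target $x_\star$, define
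$$
\mathcal R(w)=\mathbb E\big(f(x_\star)-w^\top z\big)^2,\qquad \mathcal R_\star=\min_w\mathcal R(w).
$$
A minimizer $w_\star$ solves $Kw_\star=\operatorname{Cov}(z,f(x_\star))$, and
$$
\mathcal R(w)-\mathcal R_\star=(w-w_\star)^\top K(w-w_\star).\tag{1}
$$
The exact conditional is $\mathcal N(w_\star^\top z,\mathcal R_\star)$. It is a Vecchia factor when the inputs form a conditioning set, and the full posterior marginal when they form the whole training set. The approximation $\mathcal N(w^\top z,v)$, with the best choice of $v$, has expected Kullback–Leibler (KL) divergence $\frac12\log(\mathcal R(w)/\mathcal R_\star)$.

### 3.3 Computational Problems

We count real arithmetic operations, comparisons, square roots, and evaluations of $\kappa,\kappa',\kappa''$. Each instance has a *scale* $U\ge2$ that bounds its dimensions and the absolute values of its entries. The notation $\tilde O$ hides powers of $\log U$. Arrays carry the Frobenius norm, and linear maps carry the induced operator norm.

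- **Sparse$(N)$.** Given $b$ and a square matrix $\mathcal L$ with at most $N$ nonzeros and $\|\mathcal L^{-1}\|\le U$, compute $\mathcal L^{-1}b$ to error $1/U$.
- **Sylvester$(n)$.** Do the same for a *three-term operator* $\mathcal L(X)=\sum_{i=1}^3A_iXB_i$ on $\mathbb R^{n\times n}$. We call $n$ its order.
- **Factor$(m)$.** Given $m$ inputs and a target in dimension $d\le m$, with $\sigma_y,\sigma_g$ and the diagonal of $\Lambda$ in $[1/U,U]$, compute $w$ with $\mathcal R(w)\le(1+1/U)\mathcal R_\star$.
- **Rough Factor$(m)$.** For the same input, compute $w$ with $\mathcal R(w)\le2m^c\,\mathcal R_\star$, where $c\ge0$ is any fixed constant.

The *exponent* of a problem is the infimum of all $\gamma$ for which size $s$ can be solved in $\tilde O(s^\gamma)$ operations. Write $\gamma_{\rm sp}$ and $\gamma_{\rm Syl}$ for the first two exponents. Let $\omega<2.372$ be the exponent of matrix multiplication [17]. Conjugate gradients gives $\gamma_{\rm sp}\le2$. The *sparse-system hypothesis* states that $\gamma_{\rm sp}=2$.

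## 4 Methods

### 4.1 Square-Root Compression of Linear Systems

We first express arbitrary sparse maps through a small number of matrix products. Proofs are collected in Appendix A.

A *matrix program* is a sequence of matrices $X_0,X_1,\dots$ in which $X_0$ is the input and each later matrix is a sum of terms $AX_sB$. Here $X_s$ occurs earlier, and $A,B$ are fixed, possibly rectangular, coefficient matrices. The *length* is the total number of terms. The *order* is the largest matrix dimension, and the *depth* is the length of the longest chain of dependencies.

**Lemma 1 (Sparse maps as short matrix programs).** *Fix an integer $h\ge1$. Let $q$ be a power of two and $n=q^h$.*

*(a) For every $S\in\mathbb R^{n\times n}$, the entrywise product $X\mapsto S\circ X$ has a program of length $O(q^6)$.*

*(b) Every linear map on $\mathbb R^{n\times n}$ whose $n^2\times n^2$ matrix has at most $n^2$ nonzeros has a program of length $O(q^8)$.*

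*Both programs have order $O(n)$ and depth $O(1)$, and can be written down in $O(q^8n^2)$ operations. Each coefficient entry is $0$, $1$, or an entry of the given matrix. The constants depend only on $h$.*

A direct expansion of $S\circ X$ into terms $AXB$ needs $\operatorname{rank}S$ terms, which can be $n$. Intermediate variables reduce the count to $O(n^{6/h})$.

Call a linear map on $\mathbb R^{n\times n}$ *mixed* if it is built by a bounded number of sums and compositions from maps $X\mapsto AXB$ and maps with $O(n^2)$ nonzeros. Sparse maps and three-term operators are both mixed.

**Proposition 1 (Square-root compression).** *Fix $\eta>0$. Let $\mathcal L$ be mixed, and suppose that $n$, its coefficients, the entries of $b$, and $\|\mathcal L^{-1}\|$ are at most $U$. In $O(n^{2+2\eta})$ operations one can construct a three-term operator $\mathcal A$ of order $O(n^{1+\eta})$ such that $\mathcal L^{-1}b$ is a specified submatrix of $\mathcal A^{-1}(e_1e_1^\top)$. The coefficients of $\mathcal A$ and $\|\mathcal A^{-1}\|$ are at most $U^{O(1)}$.*

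### 4.2 Matrix Equations as Derivative GP Conditionals

The next step writes the coefficient matrices into the input locations.

**Proposition 2 (Realization by one conditional).** *Let $\mathcal A$ be a three-term operator of order $n$ and scale $U$, with $\|\mathcal A^{-1}\|\le U$. Let $V=\mathcal A^{-1}(e_1e_1^\top)$ and $\varepsilon\in(0,1)$. In $O(n^2+\log(U/\varepsilon))$ operations one can construct a Factor instance of scale $(U/\varepsilon)^{O(1)}$ with the following property. From any weights $w$, a matrix $\widehat V$ can be read off in $O(n^2)$ operations such that*
$$
\|\widehat V-V\|\le\varepsilon\sqrt{\mathcal R(w)/\mathcal R_\star}.\tag{2}
$$

*(a) Under $(\mathrm S_3)$, one can take $\Lambda=I$, $m=200n+7$ and $d=10n+26$. The bound also holds for noiseless observations.*

*(b) Under $(\mathrm S_2)$, one can take $m=20n+3$ and $d=10n$, with at most ten distinct lengthscales.*

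Part (a) lies within the setting where the reduction of [2] is exact. Part (b) includes the ARD Matérn-5/2 kernel with iid gradient noise.

### 4.3 Gradient Reduction under General Noise

For the converse direction, we need the structure of $K$ and a way to remove a large input dimension.

**Lemma 2 (The derivative covariance is mixed).** *For any gradient-noise covariance $\Sigma$, the map $w\mapsto Kw$, padded by the identity, is a mixed map of order $\max(d+1,m)$.*

Let $\Delta=[x_1-x_\star,\dots,x_m-x_\star]$. When $\Sigma\propto I$, projecting the gradients onto $\operatorname{col}\Delta$ loses nothing [2]. A slightly larger subspace works for every $\Sigma$.

**Proposition 3 (Reduction for arbitrary noise covariance).** *Let $\Sigma$ have spectrum in $[s_-,s_+]\subset(0,\infty)$, and let $\Pi_b$ be its spectral projector for $[2^bs_-,2^{b+1}s_-)$. Let $\mathcal S_\ell$ be spanned by the columns of $\Pi_b\Sigma^t\Delta$ for $b\ge0$ and $0\le t<\ell$. Then*
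$$
\dim\mathcal S_\ell\le m\ell\big(1+\log_2(s_+/s_-)\big).
$$
*Conditioning on the values and on the projections of the gradients onto $\mathcal S_\ell$ gives mean squared error at most*
$$
\Big(1+9^{-\ell}\,\frac{c_1m+s_+}{s_-}\Big)\mathcal R_\star .
$$

### 4.4 Computational Complexity

**Theorem 1 (Complexity of a derivative GP conditional).** *Under $(\mathrm S_2)$, Factor and Rough Factor both have exponent exactly $\gamma_{\rm Syl}$. Under $(\mathrm S_3)$, this remains true with the restriction $\Lambda=I$, and the lower bound also holds for noiseless observations. Moreover,*
$$
2\gamma_{\rm sp}\le\gamma_{\rm Syl}\le\omega+2.\tag{3}
$$
*Allowing $d>m$ adds $\tilde O(dm^2)$ operations.*

The theorem is unconditional. Under the sparse-system hypothesis it places the exponent in $[4,4.372)$, and the exponent is exactly $4$ if also $\omega=2$. The value-only problem has exponent at most $\omega$.

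One direction per gradient always suffices in principle, since the optimal weight $w_a$ is such a direction. The theorem implies that good directions are hard to find.

**Corollary 1 (Direction budgets).** *Assume the sparse-system hypothesis. Suppose a rule selects $O(m^{2/3})$ directions per gradient in $\tilde O(m^{4-\varepsilon})$ operations, for some $\varepsilon>0$. Then for every $c$ there are Factor instances on which conditioning on the values and the selected derivatives has expected KL divergence greater than $c\log m$. Under $(\mathrm S_3)$ these instances can be isotropic.*

The barrier requires nearly degenerate geometry.

**Proposition 4 (Nondegenerate conditioning sets).** *Fix $\beta>0$. Suppose that $\Delta^\top\Delta\succeq\beta I$ and that each column of $\Delta$ has norm at most $1/\beta$. Then the noiseless covariance $K_0$ satisfies $K_0\succeq\lambda I$, where $\lambda>0$ depends only on $\beta$ and $\kappa$. For such inputs, in any dimension, Factor accuracy is attainable in $\tilde O(dm^2)$ operations.*

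For example, the condition holds with high probability when the inputs and target are independent and uniform on the unit sphere and $d\ge4m$.

### 4.5 Discussion and Limitations

The quartic lower bound is conditional, worst-case and asymptotic. It does not describe running times at $m=20$, and we report no experiments. The hard instances have clustered inputs and inverse-polynomial noise. Small noise is necessary: with isotropic noise of standard deviation $\sigma\le1$, conjugate gradients needs only $\tilde O(\sqrt m/\sigma)$ iterations.

The reduction from Sparse to Factor only copies entries, adds them, and multiplies them by powers of two. It therefore also transfers hardness in the bit model. The upper bound $\omega+2$ is a direct application of conjugate gradients and relies on exact arithmetic. Both that bound and Proposition 4 use fast matrix multiplication.

We do not close the gap in (3). We also do not settle isotropic Matérn kernels with $\nu\le3$. For Matérn-5/2, our construction needs lengthscales that differ by polynomial factors.

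## 5 Conclusions

The $m^2$ unknowns left by exact gradient reduction can carry an arbitrary sparse linear system of nearly the same size. Computing even a rough derivative GP conditional is equivalent to solving a general three-term matrix equation. Unless sparse systems can be solved in subquadratic time, accuracy guarantees at value-only cost must therefore use assumptions on the design, the noise, or the kernel.

## Appendix A Proofs for Section 4

We write $a\lesssim b$ for $a\le U^{O(1)}b$. The exponent depends only on $\kappa$ and the fixed constants in the statement. In particular, it does not depend on the small parameters $\delta$ and $\theta$ below.

### A.1 Proof of Lemma 1

Index rows and columns by $\mathcal I=\{0,\dots,q-1\}^h$. Some intermediate matrices have rows indexed by $\bar{\mathcal I}=\{0,\dots,2q-2\}^h$, which has at most $2^hn$ elements. Indices are added as integer vectors. Let $\Pi_{t,c}$ be the diagonal $0/1$ matrix, of the required size, that selects indices whose $t$th digit is $c$.

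**Masks.** Let $\chi$ be an integer function of two digits with $|\chi|=O(q^2)$. Write $X[\chi=s]$ for the matrix that keeps the entries $(j,k)$ of $X$ with $\sum_t\chi(j_t,k_t)=s$ and is zero elsewhere. Set $X^{0,0}=X$ and $X^{0,s}=0$ for $s\neq0$, and let
$$
X^{t,s}=\sum_{c,c'}\Pi_{t,c}\,X^{t-1,\,s-\chi(c,c')}\,\Pi_{t,c'} .
$$
By induction, $X^{t,s}$ keeps the entries whose first $t$ digits contribute $s$. Thus $X^{h,s}=X[\chi=s]$. There are $O(q^2)$ relevant values of $s$, so this program has length $O(q^4)$ and depth $h$.

**Entrywise products.** For $i\in\bar{\mathcal I}$ and $j\in\mathcal I$, define
$$
A^{(s)}_{ij}=\begin{cases}S_{j,\,i-j}&\text{if }i-j\in\mathcal I\text{ and }|i-j|^2=s,\\0&\text{otherwise.}\end{cases}
$$
With $\chi_1(c,c')=2cc'$ and $\chi_2(c,c')=2cc'-c'^2$, compute
$$
Y^{(r)}=\sum_sA^{(r-s)}\,X[\chi_1=s],\qquad Y=\sum_rY^{(r)}[\chi_2=r].
$$
The entry $Y_{ik}$ is the sum of $S_{j,i-j}X_{jk}$ over those $j\in\mathcal I$ with $i-j\in\mathcal I$ and
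$$
|i-j|^2+2j\cdot k=2i\cdot k-|k|^2 .
$$
This condition is $|i-j-k|^2=0$. Hence $Y_{j+k,\,k}=S_{jk}X_{jk}$ for all $j,k\in\mathcal I$.

It remains to move these entries into place. Define $F_{t,c}$ by $(F_{t,c}Y)_{ik}=Y_{i+ce_t,\,k}$, with zero for indices out of range. Apply $Y\mapsto\sum_cF_{t,c}Y\Pi_{t,c}$ for $t=1,\dots,h$, and then restrict the rows to $\mathcal I$. The result is $S\circ X$. The length is dominated by the $O(q^2)$ mask programs, which proves (a).

**Permutations.** Positions in $X$ are strings of $2h$ digits. First suppose a permutation changes only one specified digit. Use (a) to split the entries into $q$ classes according to the change of that digit modulo $q$. Each class is moved by a cyclic shift, which is a left or right multiplication. The length is $O(q^7)$.

Every permutation is a product of $4h-1$ such permutations, by the following argument of Beneš. Form a bipartite multigraph with one edge per entry, joining the last $2h-1$ digits of its origin to those of its destination. The graph is $q$-regular. Repeated splitting along Euler tours gives a proper $q$-edge-coloring in $O(n^2\log q)$ operations. Change each entry's first digit to its color. Next route the remaining digits recursively, for all colors at once. Finally change the first digit to its destination value.

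Thus every permutation has a program of length $O(q^7)$ and bounded depth. A further use of (a) gives the same for partial permutations.

**Sparse maps.** Enumerate the nonzeros $a_e$, with row $i(e)$ and column $j(e)$. The matrix equals $P_1^\top\operatorname{diag}(a)P_2$, where $(P_1x)_e=x_{i(e)}$ and $(P_2x)_e=x_{j(e)}$.

Each $P_l$ makes at most $n^2=q^{2h}$ copies in total. Arrange the copies of each coordinate as the leaves of a tree of depth $2h$ with at most $q$ children per node. Each level of this forest has at most $n^2$ nodes. The map between consecutive levels is a sum of $q$ partial permutations, and so is its transpose. The diagonal factor is covered by (a). This proves (b). Writing out $O(q^8)$ coefficient matrices takes $O(q^8n^2)$ operations. ∎

### A.2 Proof of Proposition 1

Fix $h\ge16/\eta$, and let $q$ be the least power of two with $q^h\ge n$. Padding and cropping are maps of the form $AXB$. So Lemma 1 gives a program for $X\mapsto\mathcal L(X)$. It also gives a program that maps a $1\times1$ matrix $T$ to $Tb=b\circ(\mathbf 1T\mathbf 1^\top)$. Both have order $O(n)$, bounded depth, and length $O(q^8)$. Pad their intermediate variables to be square.

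**One equation with many terms.** Let $Y$ be a square matrix whose diagonal blocks correspond to $T$, then $X$, then all other variables of the two programs. Its order is $O(q^8n)$. Define $\mathcal M(Y)$ blockwise:

- The block of $T$ and all off-diagonal blocks are unchanged.
- The block of each non-input variable becomes that variable minus its defining sum.
- The block of $X$ becomes the output of the first program minus the output of the second.

Then $\mathcal M(Y)=Y+\sum_{s=1}^rA_sYB_s$ with $r=O(q^8)$. The equation $\mathcal M(Y)=e_1e_1^\top$ says that $T=1$, that both programs are evaluated correctly, and that $\mathcal L(X)=b$.

Now suppose $\mathcal M(Y)=C$ for a general $C$. Then $T$ and the off-diagonal blocks are bounded by $\|C\|$, and each program line holds up to error $\|C\|$. Since the depth is bounded, the two outputs differ from $\mathcal L(X)$ and $Tb$ by $\lesssim\|C\|$. Hence $\|\mathcal L(X)\|\lesssim\|C\|$. It follows that $\|X\|\lesssim\|C\|$, and then that $\|Y\|\lesssim\|C\|$. Thus $\mathcal M$ is invertible and $\|\mathcal M^{-1}\|\lesssim1$.

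**Three terms.** Consider $r\times r$ block matrices $Z$ whose blocks have the size of $Y$. Let $F$ be the block down-shift. Let $\bar A$ have first block row $(A_1,\dots,A_r)$, and let $\bar B$ have first block column $(B_1;\dots;B_r)$, with all other blocks zero. Define
$$
\mathcal A(Z)=Z-FZF^\top+\bar AZ\bar B .
$$
For $(s,t)\ne(1,1)$, the equation $\mathcal A(Z)=C$ reads $Z_{st}-Z_{s-1,t-1}=C_{st}$, where blocks with a zero index vanish. Thus $Z=I_r\otimes Z_{11}+Z'$, where $Z'$ consists of partial sums of these $C_{st}$ along block diagonals. In particular $Z'_{11}=0$ and $\|Z'\|\le r\|C\|$. The remaining block equation is
$$
\mathcal M(Z_{11})=C_{11}-\sum_{s,t}A_sZ'_{st}B_t .
$$
This proves $\|\mathcal A^{-1}\|\lesssim1$. For $C=e_1e_1^\top$ we have $Z'=0$, so $Z_{11}$ contains $\mathcal L^{-1}b$. The order of $\mathcal A$ is $O(q^{16}n)=O(n^{1+\eta})$, and writing its coefficients dominates the cost. ∎

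### A.3 Proof of Proposition 2

Write the adjoint as $\mathcal A^\top(X)=\sum_{i=1}^3A_iXB_i$. Then
$$
\langle V,C\rangle=e_1^\top Xe_1\qquad\text{whenever }C=\mathcal A^\top(X).\tag{4}
$$
Errors of random quantities below are measured in $L^2$.

**Step 1: two estimates for the prior.** Assume $(\mathrm S_j)$, and let $p$ be the degree-$j$ mean-square Taylor polynomial of $f$ at $0$. The spectral measure of $f$ is the law of $\zeta=\sqrt t\,g$, where $t\sim\varpi$ and $g$ is an independent standard Gaussian vector. For unit vectors $h_1,\dots,h_j$, the increment of $D^jf[h_1,\dots,h_j]$ between $0$ and $x$ has variance
$$
\mathbb E\Big[2(1-\cos\zeta\cdot x)\prod_i(\zeta\cdot h_i)^2\Big]\le4\,\mathbb E\Big[|\zeta\cdot x|^{2\alpha}\prod_i(\zeta\cdot h_i)^2\Big]=O(|x|^{2\alpha}).
$$
By Hölder's inequality, the constant does not depend on $d$. Taylor's formula therefore gives, for each coordinate $l$,
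$$
\|(f-p)(x)\|_{L^2}=O(|x|^{j+\alpha}),\qquad\|\partial_l(f-p)(x)\|_{L^2}=O(|x|^{j-1+\alpha}).\tag{5}
$$

Next let $P(x)=\sum_{|S|=j}P_S\prod_{l\in S}x_l$ be a deterministic multilinear polynomial with coefficient norm $\|P\|$. Put $\xi=c_j^{-1}\sum_SP_S\,\partial^Sf(0)$. Differentiating the kernel shows that
$$
\operatorname{Var}\xi=\|P\|^2/c_j,\qquad\operatorname{Cov}(f(x),\xi)=\rho(x)P(x),\qquad\rho(x)=c_j^{-1}\!\int t^je^{-t|x|^2/2}\,\varpi(dt).
$$
Here $0\le1-\rho(x)=O(|x|^{2\alpha})$. Suppose that $P$ vanishes at every training input. Cauchy–Schwarz applied to $\operatorname{Cov}(f(x_\star)-w^\top z,\xi)$ gives
$$
\Big|\rho(x_\star)P(x_\star)-\sum_a\rho(x_a)\,w_a^\top\nabla P(x_a)\Big|\le c_j^{-1/2}\|P\|\sqrt{\mathcal R(w)}.\tag{6}
$$

**Step 2: a system of one-term relations.** Consider $5\times5$ block matrices with $n\times n$ blocks, and let $E_s$ be the $s$th block column of the identity. Set
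$$
R=\begin{bmatrix}I&&&&\\I&I&&&\\I&B_1&I&&\\I&B_2&0&I&\\I&B_3&0&0&I\end{bmatrix},\qquad
R^{-1}=\begin{bmatrix}I&&&&\\-I&I&&&\\B_1-I&-B_1&I&&\\B_2-I&-B_2&0&I&\\B_3-I&-B_3&0&0&I\end{bmatrix}.
$$
Let $L_0=[A_0,0,A_1,A_2,A_3]$ and $R_0=E_2$. The block $A_0$, with $\|A_0\|\lesssim1$, is chosen later. For a block matrix $M$, define the 24 *residuals*
$$
M_{st}\ \ (s<t),\qquad(MR^{-1})_{st}\ \ (s>t),\qquad M_{s1}-M_{11}\ \ (s>1).\tag{7}
$$
Write them as $L_iMR_i$ for $1\le i\le24$. Each $R_i$, including $R_0$, is a block column containing an identity block. Selecting that block gives a left inverse $R_i^-$.

For $M(X)=(I_5\otimes X)R$, all residuals vanish and $L_0M(X)R_0=\mathcal A^\top(X)$.

Conversely, suppose all residuals of $M$ have norm at most $\tau$, and put $Z=MR^{-1}$. Since $R^{-1}$ is lower triangular, the first group in (7) bounds the strictly upper blocks of $Z$ by $\lesssim\tau$. The second group bounds its strictly lower blocks. Since $M_{s1}=\sum_tZ_{st}$, the third group gives $\|Z_{ss}-M_{11}\|\lesssim\tau$. Hence $\|M-M(M_{11})\|\lesssim\tau$, and (4) yields
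$$
\big|e_1^\top Me_1-\langle V,L_0MR_0\rangle\big|\lesssim\tau .
$$
The expression inside the absolute value is linear in $M$. It is therefore a linear function of the residuals with norm $\lesssim1$. Since $\|V\|\le U$, we obtain the following fact.

**(E)** *If $M$ is random and each $L_iMR_i$, $0\le i\le24$, has a linear estimate with error $\lesssim\tau$, then so does $e_1^\top Me_1$.*

**Step 3: proof of (a).** Take $j=3$ and $A_0=I$. Write $x=(t,u,v)\in\mathbb R^{26}\times\mathbb R^{5n}\times\mathbb R^{5n}$, and denote the standard basis of $\mathbb R^{26}$ by $t_\circ,t_0,\dots,t_{24}$. For a small power of two $\delta$, use the following inputs, with all choices of signs:

- $\delta(\pm t_i,\pm\ell,0)$ for every row $\ell^\top$ of $L_i$, $0\le i\le24$;
- $\delta(\pm(t_\circ-t_i),0,\pm r)$ for every column $r$ of $R_i$, $0\le i\le24$;
- $0$, $(\pm\delta t_\circ,0,0)$, $(0,\pm\delta e_1,0)$ and $(0,0,\pm\delta e_1)$.

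The target is $x_\star=\delta(t_\circ,e_1,e_1)$. The argument applies to all $\sigma_y,\sigma_g\in[0,\delta^4]$; for a Factor instance take both equal to $\delta^4$.

*The optimal error is small.* The part of $p$ that is linear in each of $t,u,v$ has the form
$$
u^\top\Big((t\cdot t_\circ)M+\sum_i(t\cdot t_i)J_i\Big)v\tag{8}
$$
for random matrices $M$ and $J_i$. Take four inputs in the first group that differ only in their signs. Sum their $v$-gradients, each multiplied by the product of its two signs. For $p$, the result is exactly $4\delta^2J_i^\top\ell$. The same sum of $u$-gradients in the second group is $4\delta^2(M-J_i)r$.

By (5), the data thus estimate $L_iJ_i$ and $(M-J_i)R_i$ with error $\lesssim\delta^\alpha$. Now
$$
L_iMR_i=(L_iJ_i)R_i+L_i\big((M-J_i)R_i\big),
$$
so (E) gives an estimate of $e_1^\top Me_1$ with error $\lesssim\delta^\alpha$.

Consider the cubic $p_0(a,b,c)=p(\delta at_\circ,\delta be_1,\delta ce_1)$. Its $abc$ coefficient is $\delta^3e_1^\top Me_1$. Up to a permutation of the variables, every other monomial is $a^l$ with $l\le3$ or $a^lb$ with $l\le2$. Their coefficients are fixed linear combinations of the values and gradients of $p_0$ at the last seven inputs. Indeed, those data determine the cubic $p_0(a,0,0)$ and the quadratic $\partial_bp_0(a,0,0)$. Since $p(x_\star)=p_0(1,1,1)$, (5) gives
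$$
\sqrt{\mathcal R_\star}\lesssim\delta^{3+\alpha}.\tag{9}
$$

*Decoding.* Fix any $C$, and let $X$ solve $\mathcal A^\top(X)=C$. Put $G_0=E_1C$ and $G_i=0$ for $i\ge1$. Let $P$ be the polynomial (8) with
$$
M=M(X),\qquad J_i=(MR_i-G_i)R_i^- .
$$
Then $\|P\|\lesssim\|C\|$ and $(M-J_i)R_i=G_i$. Also $L_iJ_i=0$, because $L_iMR_i=L_iG_i$ for every $i$.

It follows that $P$ vanishes at every training input. Its gradient vanishes there too, except at the points
$$
x_{b,s,s'}=\delta\big(s(t_\circ-t_0),\,0,\,s'E_2e_b\big),\qquad s,s'=\pm1,\quad1\le b\le n.
$$
At these points the only nonzero block of the gradient is $\nabla_uP=ss'\delta^2E_1Ce_b$. They have the same norm as $x_\star$, and $P(x_\star)=\delta^3\langle V,C\rangle$ by (4).

Let $w^u_{b,s,s'}$ be the $u$-part of the gradient weight at $x_{b,s,s'}$, and define
$$
\widehat Ve_b=\delta^{-1}\sum_{s,s'}ss'\,E_1^\top w^u_{b,s,s'} .
$$
Then (6) gives $\rho(x_\star)\delta^3|\langle V-\widehat V,C\rangle|\lesssim\|C\|\sqrt{\mathcal R(w)}$. For small $\delta$ we have $\rho(x_\star)\ge1/2$. Taking $C=V-\widehat V$ and using (9), we obtain
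$$
\|V-\widehat V\|\lesssim\delta^\alpha\sqrt{\mathcal R(w)/\mathcal R_\star}.
$$
A sufficiently small $\delta=(\varepsilon/U)^{O(1)}$ proves (a).

**Step 4: proof of (b).** Take $j=2$ and $A_0=-(A_1+A_2+A_3)$. Let $\theta$ and $\delta$ be small powers of two with $\delta^\alpha\le\theta^{22}$, and put $\delta_0=\delta\theta^{10}$. Let $L'$ stack the block rows $E_s^\top-E_1^\top$ for $s=2,\dots,5$. Define
$$
D=\operatorname{diag}(\theta I,\theta^2I,\dots,\theta^5I),\qquad\widetilde L=\begin{bmatrix}L'\\\theta^{-1}L_0\end{bmatrix}.
$$
Write the scaled input as $x=(u,v)\in\mathbb R^{5n}\times\mathbb R^{5n}$, and choose
$$
\Lambda^{-1/2}=\operatorname{diag}(D^2,\theta^2D^{-2}),\qquad\sigma_g=\delta,\qquad\sigma_y=\theta\delta_0^2 .
$$
Then $\Sigma^{1/2}=\delta\Lambda^{-1/2}\succeq\delta_0I$. Use the following scaled inputs:

- $(0,\pm\delta r)$ for every column $r$ of $DR^{-1}D$;
- $(\pm\delta\ell,0)$ for every row $\ell^\top$ of $\widetilde LD^{-1}$;
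- $0$, $(\delta_0e_1,0)$ and $(0,\delta_0e_1)$.

The target is $x_\star=\delta_0(e_1,e_1)$. All these points have norm $\lesssim\delta\theta^{-6}$. So the gradient remainders in (5) are $\lesssim\delta_0$, and $1-\rho\lesssim\theta$ at every point.

*The optimal error is small.* Write the bilinear part of $p$ as $u^\top Hv$, and define $M$ by $H=DMD^{-1}$. Take half-differences of $u$-gradients at opposite inputs in the first group, and of $v$-gradients in the second. Divide each coordinate by its noise standard deviation. Up to errors $\lesssim1$, the two resulting arrays are
$$
D^{-1}MR^{-1}D\qquad\text{and}\qquad\theta^{-2}\widetilde LMD.\tag{10}
$$

Block $(s,t)$ of the first array is $\theta^{t-s}(MR^{-1})_{st}$. The second array contains $\theta^{-1}L'ME_1$ and $\theta^{-1}L_0ME_2$. Hence the data estimate $L_0MR_0$ and the last two groups in (7) with error $\lesssim\theta$. The first group satisfies $M_{st}=\theta^{t-s}H_{st}$ with $s<t$, so zero estimates it with error $\lesssim\theta$.

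By (E), $e_1^\top He_1=e_1^\top Me_1$ has an estimate with error $\lesssim\theta$. Since $p$ is quadratic,
$$
p(x_\star)=p(\delta_0e_1,0)+p(0,\delta_0e_1)-p(0)+\delta_0^2\,e_1^\top He_1 .
$$
Together with (5) and the choice of $\sigma_y$, this gives
$$
\sqrt{\mathcal R_\star}\lesssim\theta\delta_0^2.\tag{11}
$$

*Decoding.* Fix $C=\mathcal A^\top(X)$, take $M=M(X)$, and let $P(u,v)=u^\top DMD^{-1}v$. Since $M$ is block lower triangular, $\|P\|\le\|M\|\lesssim\|C\|$. Also $P$ vanishes at every training input, and $P(x_\star)=\delta_0^2\langle V,C\rangle$.

Consider the vectors $\Sigma^{-1/2}\nabla P(x_a)$. At the last three inputs they have norm at most $\|P\|$. At the other inputs they are given, up to sign, by (10). The first array now equals $I_5\otimes X$. The first block column of the second array vanishes, by the choice of $A_0$. Its remaining blocks carry nonnegative powers of $\theta$, except for $\theta^{-1}L_0ME_2=\theta^{-1}C$.

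Let $x_{b,\pm}$ be the inputs arising from row $b$ of $\theta^{-1}L_0$. Define $\gamma_a=0$ at all other inputs. At $x_{b,\pm}$, let $\gamma_a$ equal $\pm\delta\theta^{-3}C^\top e_b$ in the second block of $v$ and zero elsewhere. We have shown that
$$
\sum_a\big\|\Sigma^{-1/2}(\nabla P(x_a)-\gamma_a)\big\|^2\lesssim\|C\|^2 .
$$
The noise alone contributes $\sum_aw_a^\top\Sigma w_a$ to $\mathcal R(w)$. By Cauchy–Schwarz, replacing $\nabla P(x_a)$ by $\gamma_a$ in (6) therefore costs $\lesssim\|C\|\sqrt{\mathcal R(w)}$.

Let $w^v_{b,\pm}$ be the $v$-part of the gradient weight at $x_{b,\pm}$, and define
$$
\widehat V^\top e_b=\delta\theta^{-3}\delta_0^{-2}\,E_2^\top\big(w^v_{b,+}-w^v_{b,-}\big).
$$
Since $C$ is arbitrary, (6) and (11) give
$$
\big\|\rho(x_\star)V-\operatorname{diag}\big(\rho(x_{b,+})\big)\widehat V\big\|\lesssim\theta\sqrt{\mathcal R(w)/\mathcal R_\star}.
$$
Finally $1-\rho\lesssim\theta$, $\|V\|\le U$ and $\mathcal R(w)\ge\mathcal R_\star$. For small $\theta$, the same bound thus holds for $\|V-\widehat V\|$. Taking $\theta=(\varepsilon/U)^{O(1)}$ sufficiently small and $\delta=\theta^{\lceil22/\alpha\rceil}$ proves (b). ∎

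### A.4 Proof of Lemma 2

Translate the target to $0$, so that $x_a$ is column $a$ of $\Delta$. Let $\kappa_{ab},\kappa'_{ab},\kappa''_{ab}$ denote values at $|x_a-x_b|^2$, and let $W=[w_1,\dots,w_m]$. Define
$$
G_{ab}=-2\kappa'_{ab},\qquad Z_{ab}=(\Delta^\top W)_{ab}-(\Delta^\top W)_{bb},\qquad T_{ab}=2\kappa'_{ab}w^y_b-4\kappa''_{ab}Z_{ab}.
$$
Differentiating the kernel shows that the $a$th value component of $Kw$ is
$$
\sigma_y^2w^y_a+\sum_b\big(\kappa_{ab}w^y_b+G_{ab}Z_{ab}\big),
$$
and that the gradient components are the columns of
$$
\Sigma W+WG+\Delta\big(\operatorname{diag}(T\mathbf 1)-T^\top\big).\tag{12}
$$
Store $W$ and the row $(w^y_a)$ in one square array. The formulas use four multiplications by fixed matrices and a bounded number of linear maps with $O(m^2)$ nonzeros. The identity on the unused entries is also sparse. ∎

### A.5 Proof of Proposition 3

The dimension bound counts the generating columns. With the target at $0$, we have $\operatorname{Cov}(\nabla f(x_a),f(0))=2\kappa'(|x_a|^2)x_a$. By (12), the optimal gradient weights therefore satisfy $\Sigma W+WG=\Delta Q$ for some matrix $Q$.

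The matrix $G$ is a positive mixture of Gaussian kernel matrices, so $G\succeq0$. For an orthonormal eigenbasis with $Go_l=g_lo_l$,
$$
Wo_l=(\Sigma+g_lI)^{-1}\Delta Qo_l .
$$
Let $s_0$ be the midpoint of one of the dyadic intervals. For $s$ in that interval and $g\ge0$,
$$
\frac1{g+s}=\frac1{g+s_0}\sum_{t\ge0}\Big(\frac{s_0-s}{g+s_0}\Big)^t,\qquad\Big|\frac{s_0-s}{g+s_0}\Big|\le\frac13 .
$$
Truncating after $\ell$ terms has relative error at most $3^{-\ell}$. Doing so on each interval, for each $l$, produces $\widetilde W$ with columns in $\mathcal S_\ell$ and $\|\widetilde W-W\|\le3^{-\ell}\|W\|$.

The noise contribution to the risk gives $s_-\|W\|^2\le\mathcal R_\star$. The noiseless gradient covariance is positive semidefinite with $m$ diagonal blocks $c_1I$. So the gradient block of $K$ has norm at most $c_1m+s_+$. Keep the optimal value weights and apply (1). This gives the stated bound for a predictor that uses only the values and projected gradients. Conditioning on those statistics can only do better. ∎

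### A.6 Proof of Theorem 1 and Corollary 1

The exponents of Sylvester, Factor and Rough Factor are at least $2$, because of their output sizes. The costs of the reductions below are therefore absorbed as $\eta\to0$.

**Factor reduces to Sylvester.** Let $s$ be the smallest eigenvalue of the full noise covariance. Then $1/s\lesssim1$, and both $\|K\|$ and $\|K^{-1}\|$ are $\lesssim1$. Every $w$ satisfies
$$
\mathcal R(w)\ge s\|w\|^2\qquad\text{and}\qquad\sqrt{\mathcal R(w)}\ge1-\|K\|^{1/2}\|w\|,
$$
so $1/\mathcal R_\star\lesssim1$. By (1), it suffices to compute $w_\star$ to error $U^{-O(1)}$. Lemma 2 and Proposition 1 reduce this to a Sylvester instance of order $O(m^{1+\eta})$. Hence Factor, and also Rough Factor, has exponent at most $\gamma_{\rm Syl}$.

If $d>m$, first apply Proposition 3 with $\ell=O(\log U)$. Since $\Sigma$ is diagonal, an orthonormal basis of $\mathcal S_\ell$ and the projected noise covariance cost $\tilde O(dm^2)$. The subspace contains $\operatorname{col}\Delta$. The projected observations thus follow the same model in dimension $O(m\log^2U)$, with a noise covariance allowed by Lemma 2. Solve that problem and map the weights back.

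**Sylvester reduces to Rough Factor.** Apply Proposition 1 to obtain a three-term equation with right-hand side $e_1e_1^\top$. Then apply Proposition 2 with $\varepsilon=1/(U\sqrt{2m^c})$. By (2), any valid output of Rough Factor yields the solution to error $1/U$. The instance has $m=O(n^{1+\eta})$ and scale $U^{O(1)}$. Hence $\gamma_{\rm Syl}$ is at most the exponent of Rough Factor. Part (b) gives this under $(\mathrm S_2)$, and part (a) gives the isotropic and noiseless statements.

**The bounds in (3).** Pad a Sparse$(N)$ instance by the identity and regard it as a mixed map of order $\lceil\sqrt N\rceil$. Proposition 1 gives $\gamma_{\rm sp}\le(1+\eta)\gamma_{\rm Syl}/2$. For the upper bound, run conjugate gradients on the normal equations of a Sylvester instance. It terminates within $n^2$ steps in exact arithmetic [4], and each step uses a bounded number of matrix products.

**The corollary.** Orthonormalize the directions at each input, in $O(m^{10/3})$ operations overall. The $O(m^{5/3})$ retained observations have a positive definite covariance. Its entries are determined by inner products among directions and inputs. Forming and inverting it costs $m^{5\omega/3+o(1)}=O(m^{3.96})$ operations and yields the prediction weights. If the expected KL divergence were always at most $c\log m$, these weights would satisfy $\mathcal R(w)\le m^{2c}\mathcal R_\star$. Rough Factor would then have exponent below $4$, contradicting the theorem and the hypothesis. ∎

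### A.7 Proof of Proposition 4

Place the target at $0$. Fix a compact interval in $(0,\infty)$ of positive $\varpi$-measure. It suffices to bound below, uniformly for $t$ in that interval, the noiseless covariance $K_t$ for the kernel $e^{-t|x-x'|^2/2}$.

Let $h_a$ be the columns of $\Delta(\Delta^\top\Delta)^{-1}$. Then $h_a\cdot x_b=\mathbf 1\{a=b\}$, and the Gram matrix of the $h_a$ is at most $\beta^{-1}I$.

Given values and gradients $z$, we seek an interpolant $F(x)=e^{-t|x|^2/2}P(x)$. This prescribes values and gradients $(y_a,g_a)$ for $P$, of total norm $O(\|z\|)$. They are matched by
$$
P(x)=\sum_a(h_a\cdot x)^2\big[y_a+(g_a-2y_ah_a)\cdot(x-x_a)\big],
$$
because the $a$th summand has a double zero at every other input.

For any scalars or vectors $r_a$,
$$
\Big\|\sum_ah_a\otimes h_a\otimes r_a\Big\|^2\le\beta^{-2}\sum_a\|r_a\|^2 .
$$
So the quadratic and cubic coefficient tensors $P_2,P_3$ have norm $O(\|z\|)$. Expanding $e^{t\,x\cdot x'}$ shows that the reproducing-kernel norm of $F$ satisfies
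$$
\|F\|^2\le2t^{-2}\|P_2\|^2+6t^{-3}\|P_3\|^2=O(\|z\|^2).
$$
The reproducing property gives $\|z\|^2\le\|F\|\sqrt{z^\top K_tz}$. Thus $K_t$ is bounded below by a positive constant, and integration over $t$ gives $K_0\succeq\lambda I$.

For the algorithm, reduce the dimension as in A.6, which leaves $\Delta^\top\Delta$ unchanged. The diagonal blocks of $K_0$ give $K_0\preceq m\max(1,c_1)I$. Preconditioning $K$ by the identity plus the noise covariance therefore gives condition number $O(m)$. Conjugate gradients needs $\tilde O(\sqrt m)$ steps, each costing $\tilde O(m^{2.372})$ by (12). Since $\Delta$ has full column rank, $d\ge m$, and the total cost is $\tilde O(dm^2)$. ∎
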